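\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cr}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[The infinite-width limit of ReLU DNNs]{The infinite-width limit for the training of ReLU DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study wide deep neural networks (DNNs) trained in the maximal update parametrization, in which every layer learns features. Yang and Hu, and Yang and Littwin, proved that the output after a fixed number of steps converges to a deterministic limit as the width $n$ grows. Their theorems need an activation function with a continuous derivative, and the case of ReLU was left open.

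This paper has two aims. The first is to settle that question for fully connected DNNs with pairwise non-parallel inputs. With at least two hidden layers, the limit is valid for every piecewise linear activation function and every learning rate, under SGD, momentum and Adam. For the cross-entropy loss the error has the optimal order $n^{-1/2}$. With one hidden layer the statement is false. We use Gaussian conditioning and bounds on the mass of slabs. These also show that the doubling condition on slabs, which was introduced to exclude small clusters of data near a decision boundary, holds for the neurons during training.

The second aim is to find how stable the learned features are. For ReLU and gradient descent at infinite width, a perturbation of size $\eps$ of the initial weights changes the features after $t$ steps by exactly the order $\eps^{2^{-t}}$.
\end{abstract}

\maketitle
\tableofcontents

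\section{Introduction}

One way to understand the training of deep neural networks (DNNs) is to let their width tend to infinity. In the maximal update parametrization ($\mu$P), features are still learned in this limit \cite{YH,YL}. The limit is also the basis for tuning large models on small ones \cite{TP5}. However, the theorems which establish it exclude ReLU. The goal of this paper is to decide whether they remain true for ReLU. We first describe the DNNs and their training.

Let $\Xi\subset\R^d$ be a finite set of nonzero inputs, containing the training and test points. We assume that \emph{no two inputs are parallel}. Any set of distinct points has this property once a constant coordinate, that is, a bias in the first layer, is appended. A DNN with $L$ hidden layers of width $n$ computes
\[
h^1(\xi)=U\xi,\qquad x^l=\lambda(h^l),\qquad h^l=W^lx^{l-1}\ \ (2\le l\le L),\qquad f(\xi)=\tfrac1nV^{T}x^L\in\R^K,
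\]
with:
\begin{itemize}
\item $\lambda:\R\to\R$ continuous and piecewise linear, applied to each coordinate. Its set $\Cr$ of \emph{critical points}, where the slope changes, is finite and nonempty. We give $\lambda'$ arbitrary fixed values on $\Cr$. Examples are ReLU, Leaky ReLU and the absolute value.
\item $U\in\R^{n\times d}$, $W^l\in\R^{n\times n}$ and $V\in\R^{n\times K}$. At time $0$ all entries are independent, with law $N(0,1)$ in $U_0,V_0$ and $N(0,1/n)$ in $W_0^l$.
\end{itemize}
For $v,v'\in\R^n$ we write $\avg v=\frac1n\sum_iv(i)$, $\ip{v}{v'}=\avg(vv')$ and $\|v\|^2=\ip vv$. Products of vectors are taken coordinatewise.

Training lasts for a fixed number $T$ of steps. At step $t$ we are given a batch $\Xi_t\subset\Xi$ and a loss $\sum_{\xi\in\Xi_t}\mathcal L_{t,\xi}(f(\xi))$, where each $\mathcal L_{t,\xi}$ is $C^1$. We call $\chi_t(\xi)=\nabla\mathcal L_{t,\xi}(f_t(\xi))$ the \emph{signal}. For each $\xi\in\Xi_t$, backpropagation computes
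\begin{equation}\label{eq:back}
p^L=V_t\chi_t(\xi),\qquad g^l=\lambda'(h^l)\,p^l,\qquad p^{l-1}=(W_t^l)^Tg^l .
\end{equation}
The gradients, multiplied by $n$, are the following sums over the batch:
\[
G^1_t=\sum g^1\xi^T,\qquad G^l_t=\sum g^l(x^{l-1})^T,\qquad G_t^{L+1}=\sum x^L\chi^T .
\]
As in \cite{YL}, an optimizer moves each weight by a function of its own past gradients:
\begin{equation}\label{eq:update}
U_t=U_0-D^1_t(G^1_{<t}),\qquad W^l_t=W_0^l-\tfrac1nD^l_t(G^l_{<t}),\qquad V_t=V_0-D^{L+1}_t(G^{L+1}_{<t}).
\end{equation}
Here $G_{<t}=(G_0,\dots,G_{t-1})$, and $D^l_t:\R^t\to\R$ is applied entry by entry.

\begin{defn}\label{def:adm}
The optimizer is \emph{admissible} if every $D_t^l$ is Lipschitz and vanishes at $0$, and $D^1_t$ has the strict sign of $\gamma$ whenever $\gamma$ is its only nonzero argument.
\end{defn}

SGD, with or without momentum, is admissible for all positive step sizes. So is Adam with $\epsilon>0$ and $\beta_2>0$. Indeed, its step is $m/(\sqrt v+\epsilon)$ or $m/\sqrt{v+\epsilon^2}$, where $m$ is a linear function and $\sqrt v$ is a norm of the past gradients. Since $|m|\le C\sqrt v$, the step is Lipschitz. The sign condition is immediate.

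The difficulty lies in the factor $\lambda'(h^l)$ in \eqref{eq:back}. If many neurons have $h^l(i)$ close to a critical point, then a tiny fluctuation changes the gradient by a large amount. At time $0$ this does not happen because the weights are Gaussian. In $\mu$P, however, the neurons move by distances of order one, and training might gather them at a critical point.

The accuracy of a classifier is discontinuous in the same way. Berlyand, Jabin and Safsten \cite{BJS} controlled it by a doubling condition, which says that widening a slab multiplies the amount of data inside. Shmalo \cite{S} made the condition uniform over slabs and tracked it through piecewise linear layers, using that the preimage of an interval is a union of truncated slabs. We use such a union of truncated slabs in the first layer, with neurons in place of data. Our proof has the following steps:
\[
\begin{gathered}
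\text{linearly independent features}\ \to\ \text{few neurons in thin slabs}\\
\to\ \text{few slopes change}\ \to\ \text{infinite-width limit}.
\end{gathered}
\]
In \cite{BJS,S} the doubling condition is an assumption. Here it is proved for the neurons from the bounds on slabs, and serves as a hypothesis of Proposition \ref{prop:stab}.

Throughout, $c$ and $C$ denote positive constants. They may depend on $L$, $T$, $\lambda$, the data, the losses and the optimizer, but not on $n$.

\section{Motivation and an example}

The following example shows that clusters of neurons do occur, and that they can destroy the limit.

\begin{ex}[No deterministic limit for one hidden layer]\label{ex}
Take $L=K=1$, ReLU, the loss $\frac12(f-y_t)^2$ and SGD with step size $1$. Let $\xi_1,\xi_2$ be the standard basis of $\R^2$, and train on $\xi_1,\xi_1,\xi_2,\xi_1$ in this order. A neuron has input weights $(u,u')$ and output weight $v$. A step on $\xi_1$ with signal $\chi$ is
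\[
(u,v)\mapsto(u-\chi v\lambda'(u),\ v-\chi u^+).
\]
From now on $u,u',v$ denote the initial values. Put $z=u+v$ and $E=\{u>0,\ z>0\}$, so that $\PP(E)=3/8$. Let $m=\E[z^2\one_E]$, $y_0=1$ and $y_1=m-1$.

The first signal is $-1+\delta_0$, where $\delta_0=\avg(vu^+)$. A neuron with $u>0$ moves to $(u_1,v_1)=(z-\delta_0v,\ z-\delta_0u)$. Expanding $v_1u_1^+$ shows that the second signal is $1+\delta_1$, where
\[
\delta_1=\avg(z^2\one_E)-m-\delta_0\avg(z^2\one_E)+O\big(\delta_0^2\avg(u^2+v^2)\big).
\]
The functions $1$, $vu^+$ and $z^2\one_E$ are linearly independent. Hence $\sqrt n(\delta_0,\delta_1)$ converges in law to a nondegenerate centered Gaussian vector.

A neuron with $u_1<0$ never again contributes to $f(\xi_1)$. Up to a vanishing fraction, the remaining neurons are those in $E$. After the second step they have
\begin{equation}\label{eq:cluster}
u_2=\delta_0(2+\delta_1)u-(\delta_0+\delta_1)z,\qquad v_2=O\big((|\delta_0|+|\delta_1|)(|u|+|v|)\big).
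\end{equation}
Thus three eighths of the neurons form a cluster at the critical point.

The output $f_2(\xi_2)$ converges in probability to a constant, and we let $y_2$ be this constant plus $1$. By \eqref{eq:cluster}, $f_3(\xi_1)\to0$, and we let $y_3=1$. The last two signals then tend to $-1$. Up to errors that vanish in mean square, the third step gives the neurons in the cluster the output weight $(u')^+$, and the fourth gives them the input weight $(u')^+\one_{u_2>0}$. Therefore
\[
f_4(\xi_1)=\avg\big(\one_E\one_{u_2>0}((u')^+)^2\big)+o_{\PP}(1).
\]
By \eqref{eq:cluster}, this is $3/16+o_\PP(1)$ on the event $\{\delta_0>0,\ \delta_0+\delta_1<0\}$. It is $o_\PP(1)$ on the event $\{\delta_0<0,\ \delta_0+\delta_1>0\}$. Both events have positive limiting probability. So $f_4(\xi_1)$ has no deterministic limit, whatever value is given to $\lambda'(0)$.
\end{ex}

We will see that a second hidden layer prevents this. The matrix $W^2_0$ and its transpose supply each neuron with a new Gaussian variable at every step.

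\section{Main results}

We first recall the limit, in the operator form of \cite{YL}. For each layer let $H_l=L^2(\Omega_l)$, where $\Omega_l$ is generated by two independent infinite sequences of independent standard Gaussians. Let $\mathcal F_l,\mathcal B_l\subset H_l$ be the closed linear spans of the two sequences. Choose linear isometries
\[
A_l:H_{l-1}\to\mathcal F_l,\qquad B_l:H_l\to\mathcal B_{l-1}\qquad(2\le l\le L).
\]

\begin{defn}\label{def:limit}
The \emph{infinite-width DNN} is obtained by replacing $\R^n$ with $H_l$ in layer $l$, averages with expectations and transposes with adjoints. The initial weights $U_0\in\mathcal F_1^d$ and $V_0\in\mathcal B_L^K$ are standard Gaussian vectors, and
\[
W_0^l=A_l+B_l^*.
\]
The matrix $\frac1nD_t^l(G^l_{<t})$ becomes the integral operator with kernel $D_t^l(G^l_{<t}(\omega,\omega'))$, where $G^l(\omega,\omega')=\sum g^l(\omega)x^{l-1}(\omega')$. We mark the quantities of this DNN with a bar.
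\end{defn}

Here $A_lx$ is the Gaussian part of $W^l_0x$. By Gaussian integration by parts, $B_l^*x$ is the correction term of \cite{YH,YL}. The definition makes sense without any smoothness of $\lambda$.

Next we define the doubling condition. A \emph{slab} is a set $\{w:|w\cdot x-\nu|\le r\}$, and a \emph{truncated slab} is its intersection with finitely many half-spaces. For a pre-activation $h=h^l_t(\xi)$ and $\nu\in\Cr$, put
\[
S_r=\{i:\ |h(i)-\nu|\le r\}.
\]
These are the neurons whose incoming weights lie in a slab. Let $\mu$ be the uniform probability measure on the neurons of the layer.

\begin{defn}\label{def:dc}
A training run satisfies the \emph{uniform doubling condition} with constants $\kappa>1$, $\sigma,\beta>0$ and residual mass $m_0\in[0,1]$ if
\begin{equation}\label{eq:dc}
\mu(S_{\kappa r})\ge(1+\sigma)\mu(S_r)-m_0\qquad\text{for all }0<r\le\beta .
\end{equation}
This is required for every layer, every $\nu\in\Cr$, every $t<T$ and every $\xi\in\Xi_t$ with nonzero signal.
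\end{defn}

The single scale $\beta$ comes from \cite{S}, and the residual mass from \cite{BJS}. Finally, let $\mathcal E_n$ be the largest of the errors
\[
|f_T(\xi)-\bar f_T(\xi)|,\qquad \big|\ip{x^l_T(\xi)}{x^l_T(\xi')}-\E\,\bar x^l_T(\xi)\bar x^l_T(\xi')\big|\qquad(\xi,\xi'\in\Xi,\ l\le L).
\]
Our main result is the following.

\begin{thm}\label{thm:main}
Let $L\ge2$ and let the optimizer be admissible.
\begin{enumerate}
\item $\mathcal E_n\to0$ almost surely.
\item Suppose that the functions $\nabla\mathcal L_{t,\xi}$ are locally Lipschitz and that no limiting signal $\bar\chi_t(\xi)$ is zero. Then for every $q\ge1$ there is $C_q$ such that
\[
\PP\big(\mathcal E_n>s/\sqrt n\big)\le C_qs^{-q}\qquad\text{for all }n\text{ and all }0<s\le\sqrt n .
\]
\item Under the assumptions of (2) there are $\kappa,\sigma,\beta$, independent of $n$ and $s$, such that the run satisfies the uniform doubling condition with $m_0=s/\sqrt n$ with probability at least $1-C_qs^{-q}$.
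\end{enumerate}
\end{thm}

\subsection{Interpretation of the theorem}
For the cross-entropy loss with one label per input, the signal is a positive multiple of the softmax vector minus the one-hot label. It never vanishes, so all three parts hold with no further assumption. The order $n^{-1/2}$ cannot be improved in general: given $x_0^L(\xi)$, the output $f_0(\xi)$ is Gaussian with covariance $n^{-1}\|x^L_0(\xi)\|^2I$. By Example \ref{ex}, the assumption $L\ge2$ cannot be removed.

As in \cite{YH,YL}, the number of steps is fixed, and we do not track the dependence of the constants on it. We do not treat parallel inputs or other architectures, and we claim no rate when a limiting signal vanishes. Our second result, Theorem \ref{thm:second}, is stated in Section \ref{sec:second}.

\section{Previous results in this direction}

The limit was found for SGD in \cite{YH} and for the optimizers \eqref{eq:update} in \cite{YL}.

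\begin{thm}[Yang, Littwin {\cite[Theorems 2.7.1 and 2.7.3]{YL}}]
Let $L\ge1$ and $K=1$. If $\lambda'$, the derivatives of the losses and the update functions are pseudo-Lipschitz, then $f_T(\xi)\to\bar f_T(\xi)$ almost surely.
\end{thm}

Pseudo-Lipschitz functions are continuous, so ReLU is excluded. Yang and Littwin expect their results to extend to it, and leave this open. Theorem \ref{thm:main} confirms the expectation for $L\ge2$, and Example \ref{ex} refutes it for $L=1$.

The earlier results that allow ReLU are conditional. The master theorem of \cite{TP3} admits discontinuous functions, but when scalars such as the signals are fed back into the computation it assumes rank stability. Bergna et al.\ \cite[Appendix K]{Be} compare a ReLU DNN with a smoothed one under an additional ``ReLU smoothing condition''. Chen, Yang, Zhao and Gu \cite{CYZG} prove that the limiting features stay linearly independent, by an induction through the forward and backward passes. We follow this scheme in Lemma \ref{lem:struct}. They assume a $C^2$ activation function and generic inner products of the inputs, and they point out that ReLU is not covered.

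Fluctuations of order $n^{-1/2}$ were derived non-rigorously in \cite{BP}. Quantitative limits are known for linear DNNs \cite{CCFF}. Wen et al.\ \cite{W} prove a central limit theorem for a class of tensor programs, and apply it to $\mu$P DNNs whose loss is a polynomial in the learning rate. We know of no earlier rate for the $\mu$P limit of deep ReLU DNNs. Counting the neurons near a critical point is standard in the lazy regime \cite{DZPS,ALS}. There the neurons hardly move, so the count is needed only at time $0$.

\section{More motivation for the uniform doubling condition}

The doubling condition makes training stable, with constants that do not depend on the width. The following statement is deterministic. In it the signals are arbitrary vectors inserted in \eqref{eq:back}.

\begin{prop}\label{prop:stab}
Suppose that a run, marked by $\circ$, satisfies the uniform doubling condition. Suppose that the norms $\|\cdot\|$ of the columns of $U_0$ and $V_0$, the operator norms of the $W_0^l$, the signals and the averages $\avg((p^{\circ})^4)$ are all bounded by $R$. Consider a second run from the same initial weights whose signals before time $t$ differ from those of the first by at most $\eps\le1$. Then at time $t$, for all $\xi\in\Xi$ and all $l$,
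\[
|f(\xi)-f^\circ(\xi)|+\|x^l(\xi)-x^{l\circ}(\xi)\|\le C(\eps+m_0)^\theta ,
\]
where $C,\theta>0$ may depend on $R,\kappa,\sigma,\beta$ but not on $n$.
\end{prop}

\begin{proof}
Inequality \eqref{eq:dc} says that $\mu(S_r)-m_0/\sigma\le(\mu(S_{\kappa r})-m_0/\sigma)/(1+\sigma)$. Iterating until the half-width exceeds $\beta$ gives
\begin{equation}\label{eq:decay}
\mu(S_r)\le(r/\beta)^\rho+m_0/\sigma,\qquad \rho=\log(1+\sigma)/\log\kappa .
\end{equation}
The operator norm is at most the Frobenius norm, and $D$ is Lipschitz. Hence
\[
\big\|\tfrac1nD(G_{<t})-\tfrac1nD(G^\circ_{<t})\big\|_{op}\le C\sum\big(\|g-g^\circ\|\,\|x\|+\|g^\circ\|\,\|x-x^\circ\|\big),
\]
and similar bounds hold for $U$ and $V$. Comparing with zero gradients in the same way shows, by induction, that all vectors and operators in both runs have norm at most $C$.

Let $\Delta_j$ be $\eps+m_0$ plus the sum of all $\|x-x^\circ\|$ and $\|g-g^\circ\|$ from the steps before $j$. At time $j$ the weights differ by at most $C\Delta_j$, and so do all $h^l$, $x^l$ and $f$.

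Now consider the backward pass at a time $j<t$. If $\chi^\circ=0$, then $g^\circ=0$ and $\|g\|\le C\eps$. Otherwise let $F$ be the set of neurons with $\lambda'(h)\ne\lambda'(h^\circ)$. Such a neuron has $\dist(h^\circ,\Cr)\le r$ or $|h-h^\circ|>r$. With $r=\Delta_j^{1/2}$, inequality \eqref{eq:decay} and Chebyshev's inequality give $\mu(F)\le C(\Delta_j^{\rho/2}+\Delta_j)$. By the Cauchy--Schwarz inequality,
\[
\|g-g^\circ\|\le C\|p-p^\circ\|+CR^{1/4}\mu(F)^{1/4}.
\]
Going down through the layers, we obtain $\Delta_{j+1}\le C\Delta_j^{\min\{\rho/8,1/4\}}$. The result follows by iteration.
\end{proof}

Theorem \ref{thm:second} will show that losing a power at each step is a real feature of ReLU training. For the rate $n^{-1/2}$ we therefore use a different comparison, together with a sharper bound on the mass of slabs.

\section{Proof of main result}\label{sec:proof}

Put $\Xi_T=\Xi$, and perform only a forward pass at time $T$. An \emph{index} is a pair $a=(t_a,\xi_a)$ with $\xi_a\in\Xi_{t_a}$. We order the indices by time, and arbitrarily within a batch. We write $h_a^l$ for $h^l_{t_a}(\xi_a)$, and similarly for the other vectors. In each step all forward passes are done before the backward passes. Until Subsection \ref{sec:one} we assume that $\bar\chi_a\ne0$ whenever $t_a<T$.

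\subsection{The doubling condition at infinite width}

In this subsection we omit the bars. We begin with the first layer. A neuron in this layer is determined by its initial weight $u\in\R^d$ and the numbers $p=(p_b^1)_b$, through
\begin{equation}\label{eq:first}
h_a=\big(u-D^1_{t_a}(G_{<t_a})\big)\cdot\xi_a,\qquad G_t=\sum_{t_b=t}\lambda'(h_b)\,p_b\,\xi_b .
\end{equation}
The next lemma treats $(u,p)$ as free variables. It isolates one slab from all the earlier ones.

\begin{lem}\label{lem:isolate}
For every index $a$ and every $\nu\in\Cr$ there are open balls $O\subset\R^d$ and $O'$ such that, for $(u,p)\in O\times O'$:
\begin{enumerate}
\item each $h_b$ with $b<a$ stays in one open interval on which $\lambda$ is linear;
\item each $h_b$ with $b\le a$ equals $u\cdot\xi_b$ plus a continuous function of $p$;
\item for each $p$, the hyperplane $\{u:h_a=\nu\}$ meets the ball concentric with $O$ of half its radius.
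\end{enumerate}
\end{lem}

\begin{proof}
It suffices to find one point at which $h_a=\nu$ and $h_b\notin\Cr$ for all $b<a$. Indeed, by induction on $b$, the slopes $\lambda'(h_b)$ with $b<a$ are constant near such a point. This gives (1) and (2), and (3) follows by shrinking $O'$.

Write $\xi=\xi_a$. If no earlier index has the input $\xi$, take $p=0$, so that $h_b=u\cdot\xi_b$. No $\xi_b$ with $b<a$ is parallel to $\xi$. Thus almost every $u$ in the hyperplane $u\cdot\xi=\nu$ will do.

Otherwise let $b_0$ be the last earlier index with input $\xi$. At least one of the two open intervals of linearity adjacent to $\nu$ has slope $k\neq0$; call it $J$. Take $p_{b_0}=y$ and all other $p_b=0$. When $u\cdot\xi\in J$, the only nonzero gradient is $G_{t_{b_0}}=ky\xi$. The weight then equals $u$ up to time $t_{b_0}$. At a later time $t$ it equals $u-\delta_t(y)$, where $\delta_t(y)$ does not depend on $u$.

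By admissibility, $\delta_{t_a}(y)\cdot\xi$ has the strict sign of $ky$ and tends to $0$ with $y$. So we can fix $y$ with $\nu+\delta_{t_a}(y)\cdot\xi\in J$. On the hyperplane where $u\cdot\xi$ has this value, $h_a=\nu$, and $h_b\in J$ for all earlier $b$ with input $\xi$. Every other $h_b$ is $u\cdot\xi_b$ plus a constant, with $\xi_b$ not parallel to $\xi$. Again almost every point of the hyperplane will do.
\end{proof}

For $2\le l\le L$, apply the Gram--Schmidt process to $(x_a^{l-1})_a$ to obtain $(e_a)$, and to $(g_a^l)_a$ to obtain $(o_a)$. We suppress the dependence of $e_a,o_a$ on $l$. Put
\[
Z_a^l=A_le_a\in H_l,\qquad Y_a^{l-1}=B_lo_a\in H_{l-1}.
\]
The \emph{seed} $\zeta^l$ of layer $l$ is $(U_0,Y^1)$ for $l=1$, $(Z^l,Y^l)$ for $1<l<L$, and $(V_0,Z^L)$ for $l=L$. Its coordinates are listed in the order in which they are created. Let $\pi^l$ be the vector obtained from $\zeta^l$ by replacing each $Z_a^l$ with $h_a^l$ and each $Y_a^l$ with $p_a^l$.

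\begin{lem}\label{lem:struct}
For $2\le l\le L$, the families $(x^{l-1}_a)_a$ and $(g^l_a)_a$ are linearly independent, and
\begin{equation}\label{eq:limitW}
W_0^le_a=Z_a^l+\sum_b\ip{Y_b^{l-1}}{e_a}o_b,\qquad (W_0^l)^*o_a=Y_a^{l-1}+\sum_b\ip{Z^l_b}{o_a}e_b ,
\end{equation}
where the sums run over the vectors constructed earlier. Every seed is a standard Gaussian vector. Every variable of layer $l$ is a function of the seed coordinates created so far, bounded by $C(1+|\zeta^l|)$. Finally, $|\zeta^l|\le C(1+|\pi^l|)$, and $\pi^l$ has a density $\varphi$ with
\begin{equation}\label{eq:density}
ce^{-C|\pi|^2}\le\varphi(\pi)\le Ce^{-c|\pi|^2}.
\end{equation}
\end{lem}

\begin{proof}
We use induction along the computation. We first show that all other claims hold as long as the Gram--Schmidt process has not broken down. Then we show that it cannot break down at the next vector.

\emph{Step 1: the seeds.} The coordinates of a seed are orthonormal and jointly Gaussian, so they are independent. Let $y\in H_l$ be orthogonal to the $o_b$ constructed before $e_a$. Then $B_ly$ is centered and independent of all seed coordinates on which $e_a$ depends. Hence $\ip{y}{B_l^*e_a}=0$. So $B_l^*e_a$ lies in the span of those $o_b$, which proves the first formula in \eqref{eq:limitW}. The second is proved in the same way. It follows that each new variable is a function of the seed. It grows at most linearly, because $\lambda$ and $D$ are Lipschitz and $\lambda'$ is bounded.

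By \eqref{eq:limitW}, for $l\ge2$ the variable $h_a^l$ equals $\ip{x_a^{l-1}}{e_a}Z_a^l$ plus a function of earlier coordinates. For $l<L$ the variable $p_a^l$ equals $\ip{g_a^{l+1}}{o_a}Y_a^l$ plus a function of earlier coordinates. Both leading coefficients are positive constants. Thus $\zeta^l\mapsto\pi^l$ is a triangular bijection, and solving for one coordinate at a time shows that its inverse also grows at most linearly. Multiplying the conditional densities gives $\varphi(\pi)=\mathrm{const}\cdot e^{-|\zeta(\pi)|^2/2}$. This proves \eqref{eq:density} for the coordinates created so far.

\emph{Step 2: linear independence.} By \eqref{eq:density}, an almost sure linear relation in layer $l$ holds for Lebesgue almost every value of $\pi^l$. There are three cases.

Let $1<l<L$. Then $x_a=\lambda(h_a)$ depends on the coordinate $h_a$, and the earlier $x_b$ do not. Likewise $g_a=\lambda'(h_a)p_a$ depends on the coordinate $p_a$, and the earlier $g_b$ do not.

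Let $l=L$. By \eqref{eq:update}, $V_t-V_0$ is a function of the coordinates $h_b$ alone. Suppose that $g_a=\sum_{b<a}k_bg_b$. Comparing the coefficients of $V_0$ gives
\[
\lambda'(h_a)\chi_a=\sum_{b<a}k_b\lambda'(h_b)\chi_b .
\]
This is impossible, because $\chi_a\ne0$ and $\lambda$ has at least two slopes.

Let $l=1$. Then $\pi^1=(u,p)$. For each $p\in O'$ in Lemma \ref{lem:isolate}, every $x_b$ with $b<a$ is an affine function of $u\in O$, while $x_a$ is continuous and not affine. Hence $x_a$ is not a combination of the earlier $x_b$.
\end{proof}

We can now estimate the mass of slabs.

\begin{lem}\label{lem:slab}
Let $h=h_a^l$. Put $w=1+|\zeta^l|+|\tilde\zeta|$, where $\tilde\zeta$ is any standard Gaussian vector of bounded dimension independent of $\zeta^l$. For all $y\in\R$ and $r>0$,
\begin{equation}\label{eq:slab}
\E\big[w^2\one\{|h-y|\le rw^2\}\big]\le Cr .
\end{equation}
For $\nu\in\Cr$ and small $r$ we also have $\PP(|h-\nu|\le r)\ge cr$. In particular, the infinite-width DNN satisfies \eqref{eq:dc} with $\mu=\PP$, $\sigma=1$ and $m_0=0$.
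\end{lem}

\begin{proof}
We first show that $\E[w^5\one\{|h-y|\le r\}]\le Cr$. By independence and Lemma \ref{lem:struct}, it suffices to bound the integral of $e^{-c|\pi|^2}$ over $\{|h-y|\le r\}$ by $Cr$. For $l\ge2$, $h$ is a coordinate of $\pi^l$, so this set is a single slab and the bound is clear.

For $l=1$, fix $p$. Also fix, for each $b<a$, the critical point or the open interval of linearity which contains $h_b$. By \eqref{eq:first}, the $u$ with this pattern form a polyhedron, on which $h=u\cdot\xi_a+\mathrm{const}$. Thus the preimage of $[y-r,y+r]$ is a union of a bounded number of truncated slabs of width $2r/|\xi_a|$. We integrate in $u$ and then in $p$.

Splitting according to $2^j\le w<2^{j+1}$, the left side of \eqref{eq:slab} is at most
\[
\sum_{j\ge0}8^{-j}\,\E\big[w^5\one\{|h-y|\le4^{j+1}r\}\big]\le Cr .
\]

The lower bound follows from \eqref{eq:density}, directly for $l\ge2$ and with Lemma \ref{lem:isolate}(2),(3) for $l=1$. So $c_1r\le\PP(S_r)\le C_1r$ for $r\le r_0$, with the same constants for the finitely many $a,l,\nu$. We take $\kappa=2C_1/c_1$ and $\beta=r_0/\kappa$.
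\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(2) and (3)}

Apply the Gram--Schmidt process at finite width too. If a remainder is zero, use any unit vector orthogonal to the earlier ones. We may assume that $n$ exceeds the number of indices. The next lemma is a form of the Gaussian conditioning technique \cite{Bo,BM,Lu}. See Appendix \ref{app} for the proof.

\begin{lem}\label{lem:cond}
The joint law of the vectors computed in training does not change if the products with each $W_0=W_0^l$ are replaced by
\begin{equation}\label{eq:finiteW}
\begin{split}
W_0e_a&=Z_a+\sum_b\big(\ip{Y_b}{e_a}-\ip{Z_a}{o_b}\big)o_b,\\
W_0^To_a&=Y_a+\sum_b\big(\ip{Z_b}{o_a}-\ip{Y_a}{e_b}\big)e_b .
\end{split}
\end{equation}
Here all $Z_a,Y_a$ are independent $N(0,I_n)$ vectors, and the sums run over the vectors constructed earlier.
\end{lem}

We work with this representation. The $i$th coordinates of $U_0,V_0$ and of all $Z_a^l,Y_a^l$ form a vector $\zeta_i$. The $\zeta_i$ are independent copies of $(\zeta^1,\dots,\zeta^L)$, with the layers taken independent. Put $w(i)=1+|\zeta_i|$. For each vector $v$ in the computation, let $\bar v(i)$ be the corresponding variable of the infinite-width DNN evaluated at $\zeta_i$. The $\bar v(i)$ are independent and identically distributed.

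Starting from the Gaussian vectors, training is a list of operations whose length does not depend on $n$. They are of three types.
\begin{enumerate}
\item[(a)] A Lipschitz function is applied coordinatewise to linear combinations of earlier vectors. The coefficients are functions of inner products of earlier vectors. This covers $\lambda$, the updates of $U$ and $V$, the vectors $h^1$ and $p^L$, the Gram--Schmidt process and \eqref{eq:finiteW}.
\item[(b)] $v=\lambda'(h)p$, where $h$ is a pre-activation.
\item[(c)] A vector is multiplied by $W_t^l-W_0^l$ or its transpose. Then $v(i)=\frac1n\sum_jF(X(i),X'(j))$, where $X,X'$ are tuples of earlier vectors. The function $F$ is a coordinate of $X'$ times $-D$ of a bilinear expression in $(X,X')$.
\end{enumerate}
In (c) we have $F(0,X')=0$ and
\begin{equation}\label{eq:F}
|F(X,X')-F(\tilde X,\tilde X')|\le C|X-\tilde X|\,|X'|^2+C|\tilde X|\,(|X'|+|\tilde X'|)\,|X'-\tilde X'| .
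\end{equation}
The infinite-width DNN performs the same list with expectations in place of averages. Indeed, \eqref{eq:finiteW} then becomes \eqref{eq:limitW}, because a new seed coordinate is independent of the past. The coefficients in (a) are Lipschitz near the limiting inner products. For the signals this is assumed, and for the Gram--Schmidt process it follows from the linear independence in Lemma \ref{lem:struct}.

Let $\eps=s/\sqrt n\le\eps_0$, where $s\ge1$ and $\eps_0$ is a small constant. Define the \emph{bad set}
\[
N(M)=\{i:\ \dist(\bar h^l_a(i),\Cr)\le M\eps\,w(i)^2\text{ for some }a,l\}.
\]
We will choose constants $1=M_0\le M_1\le\cdots$, independent of $n$ and $s$, such that every vector $v$ available after $k$ operations satisfies
\begin{equation}\label{eq:claim}
|v(i)|\le M_kw(i)\ \text{ for all }i,\qquad |v(i)-\bar v(i)|\le M_k\eps\,w(i)^2\ \text{ for }i\notin N(M_k).
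\end{equation}
We prove this on the event where the following bounds hold for all vectors $v,v'$, all $k$, all operations (c) and all values of $X$:
\begin{gather}
|\ip{\bar v}{\bar v'}-\E\bar v\bar v'|\le\eps,\qquad \avg w^4\le C,\qquad \avg(w^2\one_{N(M_k)})\le CM_k\eps,\label{eq:E1}\\
\Big|\frac1n\sum_jF(X,\bar X'(j))-\E F(X,\bar X')\Big|\le\eps(1+|X|)^2.\label{eq:E2}
\end{gather}
The last bound in \eqref{eq:E1} is where Lemma \ref{lem:slab} is used. The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:event}
For any deterministic $M_k\ge1$, the bounds \eqref{eq:E1} and \eqref{eq:E2} hold with probability at least $1-C_qs^{-q}$, with $C$ independent of the $M_k$.
\end{lem}

Claim \eqref{eq:claim} is trivial for $k=0$. Assume it for $k$, and let $C$ now depend on $M_k$ as well. Treating the neurons outside and inside the bad set separately gives
\begin{equation}\label{eq:L1}
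\avg\big(w\,|v-\bar v|\big)\le C\eps\avg w^3+C\avg(w^2\one_{N(M_k)})\le C\eps .
\end{equation}
Together with \eqref{eq:E1}, this shows that all available inner products are within $C\eps$ of their limits. We now check the next operation.

For type (a), the coefficients are within $C\eps$ of their limits if $\eps_0$ is small. In particular, no Gram--Schmidt remainder is zero. Both parts of \eqref{eq:claim} follow with a larger constant.

For type (b), the first part holds because $\lambda'$ is bounded. If $i\notin N(M_k)$, then $|h(i)-\bar h(i)|<\dist(\bar h(i),\Cr)$. Hence $\lambda'(h(i))=\lambda'(\bar h(i))$, and the second part follows from the bound for $p$.

For type (c), the first part follows from $|F(X,X')|\le C|X||X'|^2$. By \eqref{eq:F}, \eqref{eq:E2} and \eqref{eq:L1}, for $i\notin N(M_k)$,
\[
\begin{split}
|v(i)-\bar v(i)|&\le C|X(i)-\bar X(i)|+C|\bar X(i)|\avg\big(w\,|X'-\bar X'|\big)+\eps(1+|\bar X(i)|)^2\\
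&\le C\eps\,w(i)^2.
\end{split}
\]

In each case the new constant depends only on $M_k$ and the fixed data, and this defines $M_{k+1}$. Since $N(M)$ increases with $M$, the claim holds for $k+1$.

The outputs and the feature kernels are inner products, so $\mathcal E_n\le C\eps$. Replacing $s$ by $s/C'$, with $C'\ge\max\{C,1/\eps_0\}$, proves (2). For $s<C'$ the statement is trivial once $C_q$ is large.

To prove (3), fix $h=h_a^l$ and $\nu\in\Cr$. Outside a set of neurons of mass $C\eps$, the number $|h(i)-\nu|$ lies between the two numbers $|\bar h(i)-\nu|\pm C\eps w(i)^2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution functions are uniformly within $\eps$ of the true ones, except with probability $4e^{-2s^2}$. By \eqref{eq:slab} with $y=\nu\pm r$, the true ones are uniformly within $C\eps$ of that of $|\bar h-\nu|$. Therefore
\[
\sup_{r>0}\big|\mu(S_r)-\PP(|\bar h-\nu|\le r)\big|\le C\eps .
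\]
By Lemma \ref{lem:slab}, inequality \eqref{eq:dc} holds with $m_0=3C\eps$. Rescaling $s$ proves (3). \qed

\subsection{Proof of Theorem \ref{thm:main}(1)}\label{sec:one}

Now the losses are arbitrary. At width $n$, consider the run $\circ$ which starts from the true initial weights and uses the constant signals $\bar\chi_a$. An index with $\bar\chi_a=0$ contributes nothing to its gradients and can be removed from its batch. What remains is training with the linear losses $f\mapsto\bar\chi_a\cdot f$. This training satisfies the assumptions of (2) for every horizon $t\le T$. Its infinite-width DNN is the original one.

Take $s=n^{1/4}$ and $q=8$, and apply the Borel--Cantelli lemma. Almost surely, the outputs and kernels of the run $\circ$ converge to their limits at all times $t\le T$, and the doubling condition holds for large $n$ with $m_0=n^{-1/4}$. The averages $\avg((p^\circ)^4)$ are eventually bounded by a constant, by \eqref{eq:claim} and \eqref{eq:E1}. The norms of the initial weights are at most $3$ except with exponentially small probability. So Proposition \ref{prop:stab} applies for all large $n$.

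Suppose that the true signals before time $t$ converge to the $\bar\chi_a$, which is vacuous for $t=0$. By the proposition, the true outputs and kernels at time $t$ have the same limits as those of the run $\circ$. Since $\nabla\mathcal L_{t,\xi}$ is continuous, the true signals at time $t$ converge as well. Induction on $t$ completes the proof. \qed

\section{Main Result 2: sensitivity to the initial weights}\label{sec:second}

Experiments show that tiny changes in the initial weights lead to very different trained DNNs \cite{SD}, and that smooth activation functions make training more reproducible \cite{SLC}. The bounds on slabs give the exact order of this sensitivity at a fixed time.

\begin{thm}\label{thm:second}
Let $L\ge2$ and let $\lambda$ be ReLU. Train by gradient descent on all of $\Xi$, with any step size $\eta>0$ and with losses as in Theorem \ref{thm:main}(2). Train a second DNN, marked by a prime, from the same $W_0^l$ and $V_0$ and from $U_0'=\sqrt{1-\eps^2}\,U_0+\eps\tilde U$, where $\tilde U$ is an independent copy of $U_0$. For all $t,l,\xi$ there are $c,C>0$ such that, for all small $\eps>0$, almost surely
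\[
c\,\eps^{2^{-t}}\le\lim_{n\to\infty}\|x_t^l(\xi)-x_t'^{\,l}(\xi)\|\le C\,\eps^{2^{-t}} .
\]
\end{thm}

The two DNNs have the same law, so their outputs have the same limit. Only the features differ. The square root taken at each step is the one familiar from the Gaussian noise sensitivity of a half-space.

\begin{proof}
\emph{Step 1: passing to infinite width.} Fix $\eps$, and regard the two runs, one after the other, as a single computation. In the coordinates $\pi^l$, the variables $x,g$ of each run are functions of that run's own coordinates and of $V_0$. In the first layer we use $U_0'$ as a coordinate in place of $\tilde U$. Hence the three arguments for linear independence in Lemma \ref{lem:struct} apply unchanged. So do Lemma \ref{lem:slab} and the proof of \eqref{eq:claim}. Thus the limit exists and equals the distance between two infinite-width DNNs with the same $A_l,B_l,V_0$. We work with these and omit the bars. From here on the constants do not depend on $\eps$.

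Construct the seeds $\zeta,\zeta'$ of a layer for each DNN separately. They are standard and jointly Gaussian. The recursion in Lemma \ref{lem:struct} depends only on laws, so each variable is the same function of $\zeta$ as its primed version is of $\zeta'$. This function does not depend on $\eps$.

The pair $(U_0,U'_0)$ is exchangeable. By induction so is $(\zeta,\zeta')$, because exchangeability of the past gives $\ip{e_a}{e_b'}=\ip{e'_a}{e_b}$ and $\ip{o_a}{o_b'}=\ip{o'_a}{o_b}$. Hence $\zeta+\zeta'$ and $\zeta-\zeta'$ are independent. Put $\Delta_t=\eps^{2^{-t}}$.

\emph{Step 2: the upper bound.} We show, along the computation, that at time $t$ the variables $Z_a,x_a$ differ from their primed versions by at most $C\Delta_t$ in $L^2$, and the variables $Y_a,g_a$ by at most $C\Delta_{t+1}$. The initial weights differ by at most $C\Delta_0$. The bounds for $Z_a$ and $Y_a$ follow from those for $x_b$ and $g_b$ with $b\le a$, since $A_l$ and $B_l$ are isometries.

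Write $\zeta'$ as a linear function of $\zeta$ and an independent standard Gaussian vector $\tilde\zeta$, and put $w=1+|\zeta|+|\tilde\zeta|$. Each coordinate of $\zeta-\zeta'$ is bounded by $w$ times its $L^2$ norm. Let $F_t$ be the event that some slope in this layer differs between the two DNNs at a time $\le t$, with $F_{-1}=\emptyset$.

Once the slopes are fixed, all variables are Lipschitz in the seed. So outside $F_{t-1}$ the variables $h_a,x_a$ at time $t$ differ by at most $C\Delta_tw$. Hence $F_t\setminus F_{t-1}$ is contained in the union of the events $\{|h_a|\le C\Delta_tw\}$. By \eqref{eq:slab} and induction, $\E[w^2\one_{F_t}]\le C\Delta_t$. Outside $F_t$ the variables $g_a$ at time $t$ differ by at most $C\Delta_{t+1}w$. All variables are bounded by $Cw$, so
\[
\begin{split}
\|x_a-x_a'\|^2&\le C\Delta_t^2+C\,\E[w^2\one_{F_{t-1}}]\le C\Delta_t^2,\\
\|g_a-g_a'\|^2&\le C\Delta_{t+1}^2+C\,\E[w^2\one_{F_t}]\le C\Delta_{t+1}^2 .
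\end{split}
\]

\emph{Step 3: the lower bound in the forward pass.} By Step 2, $\zeta-\zeta'\to0$ as $\eps\to0$. So the density of $(\zeta+\zeta')/2$ is bounded below on compact sets. Suppose that a variable $v$ is affine on a fixed ball $O$ in the space of seeds, with linear part $v_0$. Then for small $\eps$,
\begin{equation}\label{eq:local}
\|v-v'\|\ge c\,\|v_0(\zeta-\zeta')\| .
\end{equation}
To see this, restrict to the event where $(\zeta+\zeta')/2$ lies in the concentric ball of half the radius and $|\zeta-\zeta'|$ is less than the radius. The first condition has probability at least $c$ and is independent of $\zeta-\zeta'$. The second has probability tending to $1$, so it removes a vanishing fraction of the second moment of the Gaussian variable $v_0(\zeta-\zeta')$.

For $l\ge2$ put $X_b=A_lx_b^{l-1}$. By Lemma \ref{lem:struct}, these form a nondegenerate Gaussian vector. A neuron which has never been active has $g_b=o_b=0$ at all earlier times, and its incoming weights have not moved. By \eqref{eq:limitW} and induction,
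\begin{equation}\label{eq:dead}
X_b<0\text{ whenever }t_b<t\quad\Longrightarrow\quad h_b^l=X_b\text{ whenever }t_b\le t .
\end{equation}
Thus $x_a^l=X_a$ on some ball, and \eqref{eq:local} gives $\|x_a^l-x_a'^{\,l}\|\ge c\|x_a^{l-1}-x_a'^{\,l-1}\|$. It remains to prove the lower bound for $l=1$. For $t=0$ it follows from \eqref{eq:local} on a ball where $U_0\cdot\xi>0$. Assume it at time $t$ for all inputs.

\emph{Step 4: slopes change in the second layer.} Take $l=2$ and an index $a$ with $t_a=t$. Consider the indices $b$ with $t_b\le t$. The vectors $P=(X+X')/2$ and $Q=(X-X')/2$ are independent, and $\|Q_a\|\ge c\Delta_t$. Define
\[
E=\big\{|Q|<1,\ \ |P_a|<Q_a,\ \ -2<P_b<-1\text{ for }b\ne a\big\}.
\]
The density of $P$ is bounded below on compact sets. Hence $\PP(E)\ge c\,\E[Q_a^+\one_{|Q|<1}]\ge c\Delta_t$.

By \eqref{eq:dead}, on $E$ we have $g_a=p_a$, while all other $g_b$ and all $g_b'$ vanish. If $L=2$, then $p_a=V_0\cdot\chi_a$ on $E$, and $V_0$ is independent of $E$. If $L>2$, then $p_a$ is a fixed positive multiple of $Y^2_a$ plus a function of earlier coordinates, and $Y_a^2$ is independent of those coordinates and $E$ jointly. In both cases $\E[p_a^2\one_E]\ge c\Delta_t$. Since $a$ was arbitrary, for all real $k_b$ we have, in the second layer,
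\begin{equation}\label{eq:flip}
\Big\|\sum_{t_b=t}k_b(g_b-g_b')\Big\|\ge c\,\Delta_t^{1/2}\max_b|k_b| .
\end{equation}

\emph{Step 5: return to the first layer.} Fix $\xi$. Consider a seed of the first layer for which $p=0$, $u\cdot\xi>0$ and $u$ is orthogonal to no input. On a small ball $O$ around it all slopes are constant, and
\[
x^1_{t+1}(\xi)=h^1_t(\xi)-\eta\sum_{t_b=t}k_bp_b^1,\qquad k_b=\lambda'(h_b^1)\,\xi_b\cdot\xi .
\]
The index $b=(t,\xi)$ has $k_b=|\xi|^2$. By \eqref{eq:limitW} and \eqref{eq:update}, $p_b^1$ is $B_2g_b^2$ plus a fixed linear combination of first-layer features from times $\le t$. So on $O$, the variable $x^1_{t+1}(\xi)$ is $-\eta B_2\sum_bk_bg_b^2$ plus an affine function of the seed coordinates created before time $t$. These coordinates differ by at most $C\Delta_t$. By \eqref{eq:local} and \eqref{eq:flip},
\[
\|x^1_{t+1}(\xi)-x'^{\,1}_{t+1}(\xi)\|\ge c\Delta_t^{1/2}-C\Delta_t\ge c'\Delta_{t+1}
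\]
for small $\eps$. This completes the induction.
\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:cond}}
Training uses $W_0$ only through the products $W_0e_a$ and $W_0^To_a$. Each new $e_a$ or $o_a$ is a function of the history. Let $\Pi_e$ and $\Pi_o$ be the projections onto the orthogonal complements of the $e_b$ and of the $o_b$ used so far.

Given the history, the block $\Pi_oW_0\Pi_e$ has the law of $\Pi_o\tilde W\Pi_e$, where $\tilde W$ is an independent copy of $W_0$. The blocks of different layers are conditionally independent. Both facts follow by induction. A new product reveals one orthogonal component of one block, and orthogonal components of an isotropic Gaussian are independent.

For a new $e_a$ with $\|e_a\|=1$, the vector $\Pi_oW_0e_a$ therefore has the conditional law of $\Pi_oZ_a=Z_a-\sum_b\ip{Z_a}{o_b}o_b$. The component of $W_0e_a$ along an earlier $o_b$ is already known, and equals $\ip{W_0^To_b}{e_a}$. In the representation \eqref{eq:finiteW} this number is $\ip{Y_b}{e_a}$, because $W_0^To_b-Y_b$ is a combination of vectors orthogonal to $e_a$. So the first line of \eqref{eq:finiteW} has the correct conditional law. The second line is symmetric. \qed

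\subsection{Proof of Lemma \ref{lem:event}}
It suffices to treat large $q$. For independent identically distributed $R_i$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:MZ}
\Big\|n^{-1/2}\sum_i(R_i-\E R_i)\Big\|_{L^q}\le C_q\|R_1\|_{L^q}.
\end{equation}
All summands in \eqref{eq:E1} are bounded by $Cw^4$. So each of these averages is within $\eps$ of its mean, except with probability $C_qs^{-q}$. By \eqref{eq:slab}, the mean of the last one is at most $CM_k\eps$. This proves \eqref{eq:E1}.

Let $\Gamma(X)$ be $\sqrt n$ times the difference in \eqref{eq:E2}. Then $\Gamma(0)=0$, and \eqref{eq:F} and \eqref{eq:MZ} give $\|\Gamma(X)-\Gamma(\tilde X)\|_{L^q}\le C_q|X-\tilde X|$. Take $q$ larger than the dimension of $X$. Kolmogorov's continuity theorem, applied to $2^{-j}\Gamma(2^j\,\cdot)$, gives
\[
\Big\|\sup_{|X|\le2^j}|\Gamma(X)|\Big\|_{L^q}\le C_q2^j\qquad(j\ge0).
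\]
Summing with the weights $4^{1-j}$ shows that $\sup_X|\Gamma(X)|/(1+|X|)^2$ is bounded in $L^q$. Markov's inequality now gives \eqref{eq:E2}. \qed

\end{document}
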